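# Lower Bounds for Switch Updating in SPSA with Well-Conditioned Nonconvex Constraint Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switch updating (SU) version of simultaneous perturbation stochastic approximation (SPSA) restores feasibility by gradient steps on the first violated constraint. We study this rule for $m$ smooth, possibly nonconvex constraint functions whose Jacobian has $m$ singular values in $[1,\chi]$ everywhere, with $\chi>1$ fixed. Suppose the steps are polynomially small relative to the curvature and the initial violation. Then the worst-case ratio of the distance moved to the distance from the feasible set has order exactly $\rho^m$, where $\rho=(\chi+\chi^{-1})/2$. For a random ordering of the constraints, the worst-case expected ratio has order exactly $m^{-\rho^2/2}\exp((\chi-\chi^{-1})\sqrt m)$. One example forces this second rate for every ordering. The feasible set in our examples is an orthant times a line. With a quadratic loss, Bernoulli perturbations, Gaussian noise and a starting point at polynomial distance, the two examples force $e^{\Omega(m)}$ and $e^{\Omega(\sqrt m)}$ loss measurements for all standard gains with $a_0\le1$. On the second example, selecting the most violated constraint gives a polynomial bound for suitable gains.

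## 1 Introduction

The SPSA algorithm [1] minimizes a loss function using two noisy measurements per iteration, whatever the dimension. Jia, Wei and Spall [2] adapted it to inequality constraints through the switching idea of Polyak [3]. After each SPSA step, their SU algorithm scans the constraints in a fixed order, takes a gradient step on the first violated one, and repeats until the point is feasible. This paper studies the cost of that loop.

The problem is
$$\min L(\theta)\quad\text{s.t.}\quad q_i(\theta)\le0,\quad i=1,\dots,m,\tag{1.1}$$
with feasible set $\Theta\subset\mathbb R^p$ and solution $\theta^*$. The $q_i$ and their gradients are known exactly, while $L$ is measured with noise.

In [2], termination of the loop is part of Assumption 1. The rate analysis there also assumes a bound $M$ on the length of the loop and a convexity-type condition (Assumptions 9 and 10), and $M$ enters the stated error bound. Termination is supported by an asymptotic calculation under the linear independence constraint qualification (LICQ). We ask how far this can be made quantitative without convexity. We grant a strong form of LICQ: the full Jacobian of the constraints is well conditioned at every point.

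For convex constraints, the choice of violated constraint matters little. The perceptron argument of Novikoff [4] applies to any choice, and Kolobov, Reich and Zalas [5] prove finite termination of related methods for very general selection rules. For nonconvex constraints, Jia and Grimmer [6] and Huang and Lin [7] obtain polynomial complexity bounds for methods based on switching. They work with a single constraint function, such as $\max_iq_i$, which amounts to selecting the most violated constraint. Nonlinear Kaczmarz methods are analyzed in [8] under convexity or a tangential cone condition. None of these results covers a fixed order under LICQ alone, and we know of no earlier bound for that case.

There is a parallel with the simplex method. Bland's least-index rule can take exponentially many pivots [9], and the random facet rule has a subexponential bound with a square root in the exponent [10, 11]. The mechanism here is different, since it disappears for linear constraints. Our upper bounds use the perceptron argument and the matrix inequality underlying Kantorovich's inequality. Our examples use corrugations, which change a derivative substantially while barely changing the function. That device goes back to Nash and Kuiper [12, 13].

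To state the results, put
$$\tau=\frac{\chi-\chi^{-1}}2,\qquad \rho=\frac{\chi+\chi^{-1}}2=\sqrt{1+\tau^2},\qquad \Gamma_m=m^{-\rho^2/2}e^{2\tau\sqrt m}.$$
Let $\delta$ be the norm of the initial violation, $D$ the distance between the input and output of the loop, and $S$ the sum of its step sizes. Under the two assumptions of Section 2, for large $m$ and polynomially small steps, we prove the following worst-case bounds up to constants depending on $\chi$.

| Selection rule | $D/\delta$ | $S/\delta$ |
|---|---|---|
| First violated, given order | $\rho^m$ | between $\rho^m$ and $\sqrt m\,\rho^m$ |
| First violated, random order (in expectation) or best order | $\Gamma_m$ | between $\Gamma_m$ and $\sqrt m\,\Gamma_m$ |
| Most violated | at most $m$ | at most $m$ |

Thus termination can be proved under uniform LICQ, but no ordering gives a polynomial bound on $M$, however close $\chi$ is to $1$. We also show that SPSA can feed the displacement from one call of the loop into the next, which gives lower bounds on the number of loss measurements. These results concern the transient phase and do not contradict the asymptotic statements of [2].

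Section 2 describes the algorithm and the assumptions. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 treats loss function measurements. Section 6 concludes.

## 2 Switch Updating Algorithm and Selection Rules

The SU algorithm uses gains $a_k=a/(k+1+A)^\alpha$ and $c_k=c/(k+1)^\gamma$, where $a,c>0$, $A\ge0$, $\alpha\in(1/2,1]$ and $\gamma\in[\alpha/6,\alpha-1/2)$. Let $\Delta_k$ have independent uniform $\pm1$ entries, and let $y$ denote a noisy measurement of $L$. From an initial point $\theta^{\rm init}$, the iterates are $\hat\theta_0=\mathcal M_0(\theta^{\rm init})$ and
$$\hat\theta_{k+1}=\mathcal M_k(\hat\theta_k-a_k\hat g_k),\qquad 
\hat g_k=\frac{y(\hat\theta_k+c_k\Delta_k)-y(\hat\theta_k-c_k\Delta_k)}{2c_k}\,\Delta_k .$$
While $\theta\notin\Theta$, the loop $\mathcal M_k$ selects an index $i$ with $q_i(\theta)>0$ and performs
$$\theta\leftarrow\theta-a'_l\nabla q_i(\theta),\qquad l=0,1,\dots$$
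The step sizes in [2] are $a'_l=a_k[(k+l+1)/(k+2l+1)]^\beta$ with $\beta\ge0$. We use only that they are prescribed and lie in $[2^{-\beta}\eta,\eta]$, where $\eta=a_k$.

A *priority rule* selects the first violated constraint in some ordering. The rule of [2] uses the ordering $1,\dots,m$. The *most violated rule* selects a maximizer of $q_i(\theta)$.

Write $q=(q_1,\dots,q_m)^T$ and let $J$ be its Jacobian. Norms are Euclidean or operator norms unless indicated.

**Assumption 1.** For some $\chi>1$ and all $\theta$, $\ I\preceq J(\theta)J(\theta)^T\preceq\chi^2I$.

**Assumption 2.** For all $\theta,\theta'$, $\ \|J(\theta)-J(\theta')\|\le H\|\theta-\theta'\|$.

Throughout, $C$ and $\kappa$ denote large and small positive constants that may change between occurrences. They depend only on $\chi$, as do the constants in $O(\cdot)$ and the meaning of "large $m$".

For one call of the loop, set
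$$\delta=\|q(\theta^{\rm in})^+\|,\qquad D=\|\theta^{\rm out}-\theta^{\rm in}\|,\qquad S=\sum_la'_l.$$
The *size* of a group of steps is the sum of their step sizes. We have $D\le\chi S$, and the number of steps lies between $S/\eta$ and $2^\beta S/\eta$.

Assumption 1 makes feasibility easy in principle. Following $\dot\theta=J^T(JJ^T)^{-1}v$ for unit time changes $q$ by $v$ and moves $\theta$ by at most $\|v\|$. Hence
$$\operatorname{dist}(\theta^{\rm in},\Theta)\le\delta\le\chi\operatorname{dist}(\theta^{\rm in},\Theta).\tag{2.1}$$

If the $q_i$ are also convex, every selection rule is efficient. Indeed, put $r=\delta/\sqrt m+\chi^2\eta$ and take $w$ with all $q_i(w)\le-r$ and $\|w-\theta^{\rm in}\|\le2r\sqrt m$. Each step lowers $\|\theta-w\|^2$ by at least $a'_lr$, so $S\le4mr$. Nonconvex functions are therefore necessary in our examples.

## 3 Upper Bound Analysis

Assumptions 1 and 2 hold throughout this section. We begin with a local form of the perceptron argument.

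**Lemma 3.1.** *Let $r=4\chi^2\eta$ and suppose $10Hmr\le1$. Let $q_i(\theta^0)\le\bar q$ for all $i$ in an index set $\mathcal I$. Consider consecutive steps starting within $\chi\eta$ of $\theta^0$, each using an index $i\in\mathcal I$ with $q_i>\bar q-r/2$ at the current point. Their total size is at most $64\chi^2m\eta$.*

*Proof.* Choose $d$ with $J(\theta^0)d=\mathbf 1$ and $\|d\|\le\sqrt m$, and put $w=\theta^0-rd$. Then $q_i(w)\le\bar q-r+Hmr^2/2$ for $i\in\mathcal I$. The steps start within $2r\sqrt m$ of $w$. For one of these steps taken from a point $\theta$ in that ball,
$$\nabla q_i(\theta)^T(\theta-w)\ge q_i(\theta)-q_i(w)-2Hmr^2\ge\frac r2-\frac52Hmr^2\ge\chi^2\eta .$$
The step therefore lowers $\|\theta-w\|^2$ by at least $a'_l\chi^2\eta$. All the points stay in the ball, and the total size is at most $4mr^2/(\chi^2\eta)$. ∎

Now use the ordering $1,\dots,m$. *Stage $j$* starts when constraints $1,\dots,j-1$ first hold simultaneously, and ends when constraints $1,\dots,j$ first do. It may be empty. Let $h_j$ be the value of $q_j^+$ at its start, and write $q_{>j}=(q_{j+1},\dots,q_m)$.

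**Lemma 3.2.** *There is $\kappa>0$ such that, if $\eta H\le\kappa m^{-8}$, every stage ends. Stage $j$ has size at most $C(\sqrt m\,h_j+m^4\eta)$ and displaces $\theta$ by at most $C(h_j+m^4\eta)$. It changes $q_{>j}$ by a vector of norm at most*
$$\tau(1+1/m)h_j+Cm^4\eta .$$

*Proof.* Let $\varepsilon=\kappa_0m^{-2}$, where $\kappa_0$ is a sufficiently small constant, and put $B=\eta/\varepsilon^2$. Take $\kappa=\kappa_0^4$, so that $HB\le\varepsilon^2$. Until the last paragraph, the constants $C$ do not depend on $\kappa_0$.

The stage consists of rounds. A round is one step on $q_j$, followed by steps on lower indices until those constraints hold again. Lemma 3.1 with $\bar q=0$ bounds the size of a round by $65\chi^2m\eta\le B/2$. Group consecutive rounds into blocks of size at most $B$, so that every block that does not end the stage has size at least $B/2$.

Consider a block of size at least $B/2$, with points $\theta_0,\dots,\theta_T$. We first compare it with a projected gradient sequence. Let $g=\nabla q_j(\theta_0)$ and
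$$P=\{\theta:\ q_i(\theta_0)+\nabla q_i(\theta_0)^T(\theta-\theta_0)\le0\ \text{ for } i<j\}.$$
Set $X_0=\theta_0\in P$. If step $l$ uses $q_j$, let $X_{l+1}$ be the projection of $X_l-a'_lg$ onto $P$. Otherwise let $X_{l+1}=X_l$. Both sequences stay within $\chi B$ of $\theta_0$. We claim that
$$\|\theta_{l+1}-X_{l+1}\|^2\le\|\theta_l-X_l\|^2+Ca'_l(HB^2+\eta).\tag{3.1}$$

For a step on $i<j$, we have $q_i(\theta_l)>0$ and $q_i(X_l)\le CHB^2$. Thus $\nabla q_i(\theta_l)^T(\theta_l-X_l)\ge-CHB^2$, which gives (3.1).

For a step on $j$, the point $\theta_l$ satisfies constraints $1,\dots,j-1$. Its vector of violations of the inequalities defining $P$ has norm at most $CHB^2$, so $\operatorname{dist}(\theta_l,P)\le CHB^2$ by Assumption 1. The vector $n_l=X_l-a'_lg-X_{l+1}$ is an outward normal to $P$ at $X_{l+1}$. Both $n_l$ and $X_{l+1}-X_l$ have norm at most $\chi a'_l$. Hence $n_l^T(\theta_l-X_l)\le Ca'_l(HB^2+\eta)$. Now (3.1) follows by squaring
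$$\theta_{l+1}-X_{l+1}=\theta_l-X_l+n_l-a'_l(\nabla q_j(\theta_l)-g)$$
and using $\|\nabla q_j(\theta_l)-g\|\le\min\{\chi HB,2\chi\}$.

Summing (3.1) gives $\|\theta_T-X_T\|\le C\varepsilon B$. Let $\mu_i$ be the total size of the steps on $q_i$ in the block, and put $G=J(\theta_0)J(\theta_0)^T$. Then
$$\theta_0-\theta_T=J(\theta_0)^T\mu+O(\varepsilon B),\qquad v:=q(\theta_0)-q(\theta_T)=G\mu+O(\varepsilon B).$$
Each projected step satisfies $\|X_l-X_{l+1}\|^2\le a'_lg^T(X_l-X_{l+1})$. By Cauchy–Schwarz, $\|X_0-X_T\|^2\le\mu_jg^T(X_0-X_T)$. Therefore
$$\mu^TG\mu\le\mu_jv_j+C\varepsilon B^2.\tag{3.2}$$
Since $\mu^TG\mu\ge\|\mu\|^2\ge B^2/(4m)$, for small $\kappa_0$ we obtain
$$v_j\ge\frac{\|\mu\|}2\ge\frac B{4\sqrt m},\qquad\|\theta_T-\theta_0\|\le Cv_j.\tag{3.3}$$

Next, $(G-I)(\chi^2I-G)\succeq0$ gives $\|G\mu\|^2\le(1+\chi^2)\mu^TG\mu-\chi^2\|\mu\|^2$. Combining this with (3.2) and (3.3), and maximizing over $\mu_j$, yields
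$$\|v\|^2\le(1+\chi^2)\mu_jv_j-\chi^2\mu_j^2+C\varepsilon B^2\le(\rho^2+C\varepsilon m)v_j^2 .$$
As $\rho^2-1=\tau^2$, for small $\kappa_0$ we have
$$\|v_{>j}\|\le\tau(1+1/m)v_j.\tag{3.4}$$

Every block that does not end the stage finishes with $q_j>0$, so the values $v_j$ of these blocks sum to at most $h_j$. By (3.3) there are finitely many of them. Sum (3.3) and (3.4) over these blocks. The final block adds $O(B)=O(m^4\eta)$ to each estimate. ∎

**Proposition 3.3.** *Suppose that Assumptions 1 and 2 hold. In each case below, the loop terminates from every input.*

*(a) If $\eta H\le\kappa m^{-8}$, every priority rule satisfies*
$$D+S/\sqrt m\le C\rho^m(\delta+m^5\eta).$$

*(b) If $\eta H\le\kappa m^{-8}$ and the ordering is uniformly random and independent of the input, then*
$$\mathbb E[D+S/\sqrt m]\le C\Gamma_m(\delta+m^5\eta).$$

*(c) If $40\chi^2m\eta H\le1$, the most violated rule satisfies $D+S\le Cm(\delta+\eta)$.*

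*Proof.* Let $r_j=\|q_{>j}^+\|$ at the end of stage $j$, so that $r_0=\delta$ and $h_j\le r_{j-1}$. Put $\tau'=\tau(1+1/m)$. Lemma 3.2 gives
$$r_j\le\sqrt{r_{j-1}^2-h_j^2}+\tau'h_j+Cm^4\eta,\qquad D+\frac S{\sqrt m}\le C\sum_{j=0}^{m-1}r_j+Cm^5\eta.\tag{3.5}$$
By Cauchy–Schwarz, $r_j\le\rho(1+1/m)r_{j-1}+Cm^4\eta$. This proves (a).

For (b), label the constraints by their positions in the random ordering. The trajectory through stage $j-1$ depends only on the first $j-1$ entries. The next entry is uniform among the $n=m-j+1$ others, so the conditional mean of $h_j^2$ is $r_{j-1}^2/n$. Jensen's inequality gives
$$\mathbb Er_j\le f_n\,\mathbb Er_{j-1}+Cm^4\eta,\qquad f_n=\sqrt{1-1/n}+\tau'/\sqrt n .$$
Since
$$\log f_n=\frac\tau{\sqrt n}-\frac{\rho^2}{2n}+O(n^{-3/2}+m^{-1}),$$
we have $\kappa\Gamma_n\le f_1\cdots f_n\le C\Gamma_n$ for $n\le m$. Also $\Gamma_n\le C\Gamma_m$ for $n\le m$. It follows that
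$$\mathbb Er_{m-n}\le C\,\frac{\Gamma_m}{\Gamma_n}(\delta+m^5\eta),\qquad1\le n\le m.$$
The series $\sum_n1/\Gamma_n$ converges, so (3.5) proves (b).

For (c), apply Lemma 3.1 with all indices and with $\bar q$ equal to the current value of $\max_iq_i$. Within steps of total size $64\chi^2m\eta$, either the loop ends or this maximum falls by $2\chi^2\eta$. At most $1+\delta/(2\chi^2\eta)$ repetitions are needed. ∎

## 4 Lower Bound Analysis

### 4.1 Overview

From now on $m$ is large and $\eta\le1$. We take $p=m+1$ and write $\theta=(x,z)\in\mathbb R^m\times\mathbb R$, with coordinate vectors $e_1,\dots,e_m,e_z$. Both examples are small perturbations of the constraints $x_i\le0$. The perturbation confines the steps on $q_j$ to a hyperplane along which lowering $x_j$ raises the untreated coordinates and $z$.

Set
$$\epsilon=m^{-3},\qquad\ell=m^5,\qquad\chi_0=\frac\chi{1+2\epsilon},\qquad\zeta=\frac1{\chi_0}+\epsilon,\qquad b=\sqrt{\frac{1-\zeta^2}{1+\zeta^2}}.$$
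For an index $j$ and a unit vector $u\in\mathbb R^m$ with $u_j=0$, the vector
$$\nu=be_j+b\zeta u+\zeta e_z$$
has norm one. It satisfies
$$e_j-b\nu=(1-b^2)(e_j-\tau_0u-\omega e_z),\qquad\tau_0=\frac{1-\zeta^2}{2\zeta},\quad\omega=\frac{\tau_0}b.\tag{4.1}$$
Note that $\tau_0=\tau+O(m^{-3})$ and $\omega\ge\tau_0$.

Choose a smooth periodic function $\phi$, of period at most $C/\epsilon$, such that
$$|\phi|,|\phi''|\le C,\qquad-\epsilon\le\phi'\le1,$$
and $\phi'=1$ on an interval of length $2\chi$ in each period. To obtain it, fix a smooth compactly supported $f$ with $0\le f\le1$ and $f=1$ on such an interval. Repeat $(1+\epsilon)f-\epsilon$ with period $(1+1/\epsilon)\int f$, and integrate.

Also fix a smooth function $\psi$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and lies in $(0,1)$ in between.

A *cell* is a triple $(j,u,\Psi)$, together with its vector $\nu$. The cutoff $\Psi(x)$ is a product of at most $m$ factors, one of which is $\psi(x_j/\ell)$. Each factor has the form $\psi(w^Tx/\ell)$ or $1-\psi(1+w^Tx/\ell)$ with $\|w\|\le2$. The cell is *active* where $\Psi>0$. Elsewhere $\Psi$ vanishes with all its derivatives.

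Given finitely many cells, at most one of which is active at any point, define
$$q_i(\theta)=\chi_0\Big[x_i-\sum_{\text{cells}}\nu_i\Psi(x)\phi(\nu^T\theta)\Big],\qquad i=1,\dots,m.\tag{4.2}$$

**Lemma 4.1.** *The map (4.2) is smooth and satisfies Assumptions 1 and 2 with $H\le C$. Moreover, $\|q-\chi_0x\|\le C$ and $\partial q_i/\partial x_i\ge\kappa$ everywhere. Where $\max_ix_i\le\ell$, we have $q=\chi_0x$ and $\nabla q_i=\chi_0e_i$.*

*Proof.* Every cutoff satisfies $\|\nabla\Psi\|\le Cm/\ell$ and $\|\nabla^2\Psi\|\le Cm^2/\ell^2$. This gives $H\le C$ and $\|\phi\nabla\Psi\|\le\epsilon$. Where a cell is active,
$$\nabla q_i=\chi_0\big[e_i-\nu_i(t\nu+\phi\nabla\Psi)\big],\qquad t=\Psi\phi'\in[-\epsilon,1].\tag{4.3}$$
The matrix with rows $(e_i-t\nu_i\nu)^T$, $i\le m$, has Gram matrix $I-(2t-t^2)\bar\nu\bar\nu^T$, where $\bar\nu=(\nu_1,\dots,\nu_m)^T$. Since $\|\bar\nu\|^2=1-\zeta^2$, the eigenvalues of this Gram matrix are $1$ and
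$$\zeta^2+(1-t)^2(1-\zeta^2)\in[\zeta^2,(1+\epsilon)^2].$$
The cutoff term changes the matrix by at most $\epsilon$ in norm. The singular values of $J$ therefore lie in $[\chi_0(\zeta-\epsilon),\chi_0(1+2\epsilon)]=[1,\chi]$. Finally, $|\nu_i|\le b$ gives $\partial q_i/\partial x_i\ge\chi_0(1-b^2-\epsilon)$. The remaining claims follow directly from (4.2). ∎

A *run on $q_j$* is a sequence of consecutive steps on $q_j$ that starts with $x_j>0$ and stops once $x_j\le0$. By Lemma 4.1, each step lowers $x_j$ by an amount between $\kappa a'_l$ and $\chi a'_l$. A run starting at $x_j=h$ therefore has size at most $C(h+1)$.

**Lemma 4.2.** *Consider a run on $q_j$ starting at $x_j=h$. Suppose that no cell other than $(j,u,\Psi)$ with $\nu_j\ne0$ is active at its points. Suppose also that, for some $\bar h\le h$, we have $\Psi=1$ at all its points with $2\ell\le x_j\le\bar h$. Then its displacement is*
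$$h(-e_j+\tau_0u+\omega e_z)+O(\ell+h-\bar h).\tag{4.4}$$

*Proof.* The steps taken from points with $x_j\notin[2\ell,\bar h]$ have total size $O(\ell+h-\bar h)$. The other steps are consecutive, and at their starting points $\Psi=1$ and $\nabla\Psi=0$.

By (4.3), each of these other steps lies in the span of $e_j$ and $\nu$, and lowers $\nu^T\theta$ by
$$a'_l\chi_0b\,[1-\phi'(\nu^T\theta)]\in[0,\chi].$$
Thus $\nu^T\theta$ cannot jump over one of the intervals of length $2\chi$ on which $\phi'=1$, and it stops moving once it enters one. Its total change is at most one period, which is less than $\ell$.

The vector $e_j-b\nu$ is orthogonal to $\nu$. Hence these steps add up to a multiple of $e_j-b\nu$ plus $O(\ell)$. The run ends with $-\chi\le x_j\le0$, so (4.1) and the $j$th coordinate determine the multiple up to the stated error. ∎

### 4.2 An Example for the Given Order

**Example 1.** Let $\rho_0=\sqrt{1+\tau_0^2}$ and define
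$$u^{(m-1)}=e_m,\qquad u^{(j-1)}=(\tau_0e_j+u^{(j)})/\rho_0,\quad j=m-1,\dots,1.$$
Each $u^{(j)}$ is a nonnegative unit vector supported on the indices above $j$. For $1\le j<m$, use the cell $(j,u^{(j)},\Psi_j)$ with
$$\Psi_j(x)=\psi(x_j/\ell)\prod_{i<j}\big[1-\psi(1+x_i/\ell)\big].$$
This cell can be active only if $j$ is the first index with $x_j>\ell$. So at most one cell is active.

Suppose $j$ is the first index with $x_j>0$. Then $q_i=\chi_0x_i\le0$ for $i<j$. Only cell $j$ can alter $q_j$, and only when $x_j>\ell>\max|\phi|$, so $q_j>0$. Hence $\Theta=\{x\le0\}$, and the first violated constraint corresponds to the first positive coordinate. By (4.3), a step on $q_j$ leaves $x_1,\dots,x_{j-1}$ unchanged. Each nonempty stage is therefore a single run.

**Proposition 4.3.** *Let $m$ be large and $\eta\le1$. In Example 1 with the ordering $1,\dots,m$, every input and every $0\le j<m$ satisfy*
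$$z^{\rm out}-z^{\rm in}\ge\rho_0^{\,m-1-j}\big[(u^{(j)})^Tx^{\rm in}-Cm\ell\big]-x_m^{\rm in}.\tag{4.5}$$
*Also $\|x^{\rm out}\|_\infty\le\|x^{\rm in}\|_\infty+Cm\ell$. In particular, the input $(m^8u^{(0)},0)$ gives*
$$\chi S\ge D\ge\kappa\rho^m\delta .$$

*Proof.* Let $d_i$ be the value of $x_i^+$ at the start of stage $i$. By Lemma 4.2 with $\bar h=h$, stage $i<m$ has displacement
$$d_i(-e_i+\tau_0u^{(i)}+\omega e_z)+O(\ell).\tag{4.6}$$
Stage $m$ changes only $x_m$. A coordinate thus falls by at most $Cm\ell$ before its own stage. It then stays fixed if it is nonpositive, and otherwise ends in $[-\chi,0]$. This proves the bound on $x^{\rm out}$.

Let $W_i$ be the value of $(u^{(i)})^Tx$ after stage $i$, with $W_0$ evaluated at the input. By (4.6) and the recursion defining $u^{(i)}$,
$$W_i\ge\rho_0W_{i-1}-C\ell,\qquad W_j\ge(u^{(j)})^Tx^{\rm in}-Cm\ell .$$
Consequently $W_{m-1}\ge\rho_0^{m-1-j}[(u^{(j)})^Tx^{\rm in}-Cm\ell]$. Equation (4.6) also gives
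$$W_{m-1}\le x_m^{\rm in}+\tau_0\sum_{i<m}d_i+Cm\ell,\qquad z^{\rm out}-z^{\rm in}\ge\omega\sum_{i<m}d_i-Cm\ell .$$
Since $\omega\ge\tau_0$, (4.5) follows.

For the last claim, take $j=0$ and use $m\ell=m^6$ and $\rho_0=\rho+O(m^{-3})$. By (2.1), $\delta\le\chi m^8$. ∎

### 4.3 An Example for Every Order

**Example 2.** For each index $j$ and each nonempty $R\subset\{1,\dots,m\}\setminus\{j\}$, use the cell with $u=\mathbf 1_R/\sqrt{|R|}$ and
$$\Psi_{j,R}(x)=\psi\Big(\frac{x_j}\ell\Big)\prod_{i\in R}\psi\Big(\frac{(1-1/m)x_i-x_j}\ell\Big)\prod_{i\notin R\cup\{j\}}\Big[1-\psi\Big(1+\frac{x_i}\ell\Big)\Big].$$
If this cell is active, then
$$R\cup\{j\}=\{i:x_i>\ell\},\qquad x_j<(1-1/m)x_i\ \text{ for all }i\in R.\tag{4.7}$$
So at most one cell is active, and one scan of the coordinates identifies the only candidate.

The function $q_i$ differs from $\chi_0x_i$ only where $x_i>\ell$. It therefore has the same sign as $x_i$, and again $\Theta=\{x\le0\}$. If $x_i\le0$, then (4.3) gives $\partial q_j/\partial x_i=0$ for all $j\ne i$. Under any selection rule, it follows that
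$$\text{a nonpositive coordinate }x_i\text{ never moves during the loop.}\tag{4.8}$$
In particular, every priority rule performs a sequence of at most $m$ runs.

**Proposition 4.4.** *Let $m$ be large and $\eta\le1$. In Example 2, suppose $x^{\rm in}$ has $n\ge2$ positive coordinates, all in $[h_0,(1+3m^{-2})h_0]$, where $h_0\ge m^7$. Then every priority rule satisfies*
$$z^{\rm out}-z^{\rm in}\ge\kappa\sqrt n\,\Gamma_nh_0.\tag{4.9}$$
*The same holds if the index of each successive run is chosen adaptively. In particular, the input $(m^8\mathbf 1,0)$ gives, for every ordering,*
$$\chi S\ge D\ge\kappa\Gamma_m\delta .$$

*Proof.* Consider a run on $q_j$, and let $R\ne\emptyset$ index the other positive coordinates. Suppose that at its start the positive coordinates have minimum $h\ge m^7$ and maximum $(1+w)h$, where $w\le1/(2m)$. The run has size at most $Ch$.

We show by induction over its steps that no cell other than $(j,R)$ affects $q_j$. While this holds, (4.3) shows that a step changes the coordinates in $R$ by a common amount, which is at least $-C\epsilon a'_l$, plus individual errors of absolute value at most $C\epsilon a'_l$. Hence, at the next point,
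$$x_i\ge(1-C\epsilon)h>\max\{\ell,(1-1/m)x_j\},\qquad i\in R.$$
By (4.7) and (4.8), no other cell affecting $q_j$ is active there. This completes the induction. It also shows that the range of the coordinates in $R$ grows by at most $C\epsilon h$ during the run.

Since $h/m-C\epsilon h\ge2\ell$, we have $\Psi_{j,R}=1$ at all points of the run with $2\ell\le x_j\le(1-2/m)h$. Lemma 4.2 gives the displacement
$$h\Big(-e_j+\frac{\tau_0}{\sqrt{|R|}}\mathbf 1_R+\omega e_z\Big)+O(h/m).$$
Thus $z$ rises by at least $\omega h/2$, and the new minimum positive coordinate is at least
$$\Big(1+\frac\tau{\sqrt{|R|}}-\frac Cm\Big)h\ge h.$$
The relative range $w$ grows by at most $C\epsilon$ per run. It therefore stays below $3m^{-2}+Cm\epsilon\le1/(2m)$, and the argument applies to every run except the last. The last run does not change $z$.

At the start of the run with $|R|=1$, the minimum positive coordinate is at least
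$$h_0\prod_{i=2}^{n-1}\Big(1+\frac\tau{\sqrt i}-\frac Cm\Big)\ge\kappa h_0n^{-\tau^2/2}e^{2\tau\sqrt n}=\kappa\sqrt n\,\Gamma_nh_0 .$$
Here we used $\log(1+t)\ge t-t^2/2$ for $t\ge0$. This proves (4.9). For the input $(m^8\mathbf 1,0)$, (2.1) gives $\delta\le\chi\sqrt m\,m^8$. ∎

Both examples have $H\le C$, and the two displayed inputs have $\delta\ge m^8\ge m^5\eta$. Their lower bounds therefore apply in the step size range of Proposition 3.3. They match parts (a) and (b) within a constant factor for $D$, and within $C\sqrt m$ for $S$. Part (b) also bounds the best ordering for each input, which completes the table in Section 1.

## 5 Lower Bound for Number of Loss Function Measurements

So far, the cost has been paid in constraint evaluations. We now show that it also affects the loss measurements. A large value of $z$ produces an SPSA step whose coordinates are all large and equal in absolute value. The loop then converts that step into a still larger value of $z$.

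In both examples, take
$$L(\theta)=\tfrac12\|\theta\|^2,\qquad\theta^{\rm init}=\big(m^8(-1,1,\dots,1),\,0\big).$$
Thus $\theta^*=0$ and $\|\theta^{\rm init}-\theta^*\|^2=m^{17}$. Let the measurement errors be independent $N(0,\sigma^2)$ variables, independent of the perturbations, with any $\sigma\ge0$. Then
$$\hat g_k=(\Delta_k^T\hat\theta_k+\xi_k)\Delta_k,\qquad\xi_k\sim N\big(0,\sigma^2/(2c_k^2)\big).\tag{5.1}$$

We treat two cases together, with a sufficiently small constant $\kappa_1=\kappa_1(\chi)>0$:

- Example 1 with the ordering $1,\dots,m$, and $K=\lfloor e^{\kappa_1m}\rfloor$.
- Example 2 with any orderings, which may change between calls, and $K=\lfloor e^{\kappa_1\sqrt m}\rfloor$.

In either case a call consists of at most $m$ runs, each moving the point by at most $C(\|x^+\|+1)$. Hence
$$D\le C^m\big(\|(x^{\rm in})^+\|+1\big).\tag{5.2}$$
In particular, all iterates are well defined and have finite moments when $a_0\le1$.

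Call $\varsigma\in\{\pm1\}^m$ *good* if, whenever $s\ge m^8$, $\eta\le1$ and $\|x^{\rm in}-s\varsigma\|_\infty\le s/m^2$, the output satisfies
$$z^{\rm out}-z^{\rm in}\ge K^5s,\qquad\|x^{\rm out}\|_\infty\le2s.\tag{5.3}$$

**Lemma 5.1.** *For large $m$, all but a fraction $K^{-2}$ of the sign vectors are good. The vector $(-1,1,\dots,1)$ is good.*

*Proof.* In Example 2, (4.8) and (4.9) show that every vector with at least $m/4$ positive entries is good when $\kappa_1$ is small. By Hoeffding's inequality, the other vectors form a fraction at most $e^{-m/8}$.

In Example 1, we have $u^{(j)}_{j+i}=\tau_0\rho_0^{-i}$ for $1\le i<m-j$, and $u^{(j)}_m=\rho_0^{-(m-1-j)}$. Choose $n_0=n_0(\chi)$ so that, for $j\le m/2$, the entries beyond position $j+n_0$ sum to at most $\tau_0/(2\rho_0)$.

Suppose $\varsigma_{j+1}=\dots=\varsigma_{j+n_0}=1$ for some $j\le m/2$. Then $(u^{(j)})^Tx^{\rm in}\ge\kappa s$, and Proposition 4.3 gives $z^{\rm out}-z^{\rm in}\ge\kappa\rho^{m/2}s$ and $\|x^{\rm out}\|_\infty\le2s$. The fraction of vectors with no such string is at most $(1-2^{-n_0})^{\lfloor m/(2n_0)\rfloor}$. Both estimates suffice when $\kappa_1$ is small.

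The vector $(-1,1,\dots,1)$ meets the criterion in both examples. ∎

**Proposition 5.2.** *Let $m$ be large. In either case above, for every $\sigma\ge0$, every $\beta\ge0$ and all gains of Section 2 with $a_0\le1$,*
$$\mathbb E\|\hat\theta_k-\theta^*\|^2\ge\frac{m^{16}}4=\frac{\|\theta^{\rm init}-\theta^*\|^2}{4m},\qquad0\le k\le K.\tag{5.4}$$
*If also $a_0>1/(2K)$, then with probability at least $1-C/K$ we have $\|\hat\theta_k-\theta^*\|\ge2^km^8$ for all $k\le K$.*

*Proof.* Write $\hat\theta_k=(x^k,z_k)$. First suppose $a_0\le1/(2K)$. In both cases the loop satisfies $x_1^{\rm out}\le x_1^{\rm in}$. The conditional mean of $\hat g_k$ is $\hat\theta_k$, so $\mathbb Ex_1^{k+1}\le(1-a_k)\mathbb Ex_1^k$. Therefore
$$\mathbb Ex_1^k\le-m^8(1-Ka_0)\le-m^8/2,\qquad k\le K,$$
and (5.4) follows from Jensen's inequality.

Now suppose $a_0>1/(2K)$. Then $a_k\ge a_0/(k+1)\ge1/(2K^2)$ for $k<K$. We propagate the inequality
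$$z_k\ge\tfrac14K^5\max\{\|x^k\|_\infty,m^8\},\tag{5.5}$$
which holds at $k=0$ by Lemma 5.1.

Under (5.5), $|\Delta_k^T\hat\theta_k|\ge z_k/2$. A centered normal density is at most $1/|t|$ at $t$, whatever its variance. So, conditionally on the past and on $\Delta_k$,
$$P\big(|\Delta_k^T\hat\theta_k+\xi_k|<K^{-2}|\Delta_k^T\hat\theta_k|\big)\le CK^{-2}.$$
This also holds when $\sigma=0$. By Lemma 5.1, both vectors $\pm(\Delta_{k1},\dots,\Delta_{km})$ are good with probability at least $1-2K^{-2}$.

Outside these exceptional events, the common absolute value $s=a_k|\Delta_k^T\hat\theta_k+\xi_k|$ of the coordinates of the SPSA step satisfies
$$s\ge\frac{z_k}{4K^4}\ge m^2\max\{\|x^k\|_\infty,m^8\}.$$
Hence (5.3) applies to the next call. It gives $\|x^{k+1}\|_\infty\le2s$ and
$$z_{k+1}\ge z_k-s+K^5s\ge\tfrac12K^5s\ge2z_k .$$
Thus (5.5) holds at $k+1$. A union bound over $k<K$ proves the probability statement, which implies (5.4). ∎

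The next proposition shows that, in Example 2, the delay is caused by the selection rule and is compatible with almost sure convergence.

**Proposition 5.3.** *Consider Example 2 for large $m$, with the loss, noise and initial point above.*

*(a) With any priority rule and any gains of Section 2 with $a_0\le1$, we have $\hat\theta_k\to\theta^*$ almost surely.*

*(b) Use the most violated rule with $a_k=1/(k+1+A)$ and $c_k=(k+1)^{-1/6}$, where $A=C_0m^7$ for a sufficiently large $C_0=C_0(\chi)$. Then*
$$\mathbb E\|\hat\theta_k-\theta^*\|^2\le Cm^{30}(1+\sigma^2)k^{-2/3},\qquad k\ge1.$$

*Proof.* If $\max_ix_i^{\rm in}\le\ell$, the loop does not change $z$. Together with (5.2) and Proposition 3.3(c), this gives
$$|z^{\rm out}-z^{\rm in}|\le\Lambda\|(x^{\rm in})^+\|_1,$$
where $\Lambda=C^m$ in (a) and $\Lambda=Cm$ in (b). By (4.8), nonpositive coordinates are unchanged and positive ones end in $[-\chi\eta,0]$. Hence $\Sigma=\sum_ix_i$ falls by at least $\|(x^{\rm in})^+\|_1$. Define
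$$V(\theta)=\big[(z+\Lambda\Sigma)^+\big]^2+\big[(-z+\Lambda\Sigma)^+\big]^2+\|x\|^2.$$
A call does not increase the first two terms, and it increases the third by at most $m\chi^2\eta^2$.

The gradient of $V$ is $Cm\Lambda^2$-Lipschitz, and $\theta^T\nabla V=2V$ by homogeneity. Also $|z|\le\sqrt V+\Lambda|\Sigma|$, so $\|\theta\|^2\le Cm\Lambda^2V$. Write $V_k=V(\hat\theta_k)$, and let $\mathbb E_k$ denote expectation given the past. By (5.1),
$$\mathbb E_k\hat g_k=\hat\theta_k,\qquad\mathbb E_k\|\hat g_k\|^2=(m+1)\big(\|\hat\theta_k\|^2+\sigma^2/(2c_k^2)\big).$$
It follows that
$$\mathbb E_kV_{k+1}\le(1-2a_k+Cm^3\Lambda^4a_k^2)V_k+Cm^2\Lambda^2a_k^2(1+\sigma^2/c_k^2).\tag{5.6}$$

In (a), the coefficient of $V_k$ is eventually at most $1-a_k$, and the last term is summable. We use the Robbins–Siegmund theorem [14]: if nonnegative adapted variables satisfy $\mathbb E_kV_{k+1}\le V_k-U_k+b_k$ with $\sum b_k<\infty$, then almost surely $V_k$ converges and $\sum U_k<\infty$. Taking $U_k=a_kV_k$ and using $\sum a_k=\infty$ gives $V_k\to0$.

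In (b), the coefficient in (5.6) is at most $1-a_k$ from the start. Thus
$$(k+1+A)\,\mathbb EV_{k+1}\le(k+A)\,\mathbb EV_k+Cm^4(1+\sigma^2)(k+1)^{-2/3}.$$
Sum this inequality, and use $V_0\le Cm^{20}$ and $\|\hat\theta_k\|^2\le Cm^3V_k$. ∎

## 6 Conclusions

We have determined how much a uniform LICQ condition can guarantee for the feasibility loop of the SU algorithm. For fixed $\chi>1$ and large $m$, there are three findings.

(a) For polynomially small steps, the loop terminates. Its worst-case displacement relative to the initial violation has order $\rho^m$ for a given ordering, and $\Gamma_m$ for a random or best ordering.

(b) These rates occur with a convex feasible set and constraint functions that are affine near it. For a quadratic loss, a starting point at polynomial distance and $a_0\le1$, they force $e^{\Omega(m)}$ and $e^{\Omega(\sqrt m)}$ loss measurements.

(c) For polynomially small steps, the most violated rule has polynomial restoration cost on the whole class. On Example 2 it also has polynomial measurement complexity.

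Some questions remain. Our upper and lower bounds on $S$ differ by a factor $\sqrt m$, and we have not determined the best exponent $\kappa_1$ in Section 5. We have not optimized the powers of $m$, and the examples make no claim about typical problems with few constraints.

## References

[1] J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control* 37, 1992.

[2] Z. Jia, Z. Wei and J. C. Spall. Switch updating in SPSA algorithm for stochastic optimization with inequality constraints. arXiv:2302.02536.

[3] B. T. Polyak. A general method of solving extremum problems. *Soviet Mathematics Doklady* 8, 1967.

[4] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[5] V. I. Kolobov, S. Reich and R. Zalas. Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems. arXiv:1905.05660.

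[6] Z. Jia and B. Grimmer. First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927.

[7] Y. Huang and Q. Lin. Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. *NeurIPS*, 2023.

[8] R. Gower, D. A. Lorenz and M. Winkler. A Bregman–Kaczmarz method for nonlinear systems of equations. arXiv:2303.08549.

[9] D. Avis and V. Chvátal. Notes on Bland's pivoting rule. *Mathematical Programming Study* 8, 1978.

[10] G. Kalai. A subexponential randomized simplex algorithm. *STOC*, 1992.

[11] J. Matoušek, M. Sharir and E. Welzl. A subexponential bound for linear programming. *Algorithmica* 16, 1996.

[12] J. Nash. $C^1$ isometric imbeddings. *Annals of Mathematics* 60, 1954.

[13] N. H. Kuiper. On $C^1$-isometric imbeddings I, II. *Indagationes Mathematicae* 17, 1955.

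[14] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 1971.
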